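# Causal Inverse Reinforcement Learning beyond Identifiable Scopes: A Complete Criterion for Individual Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who watches an expert seldom sees the reward, or everything the expert reacts to. Ruan, Zhang, Di and Bareinboim (2023) showed that inverse reinforcement learning (IRL) then reduces to a canonical equation, provided that the imitator keeps to a *scope* in which every policy is identifiable. This paper determines exactly which *individual policies* admit the reduction, for any number of actions in any finite-domain causal diagram with a terminal reward. The condition is that certain interaction terms of the policy, selected by the diagram, vanish. The qualifying policies form a polytope, so causal IRL over all of them is one convex problem. The gain can approach the entire reward range: such a policy may match the expert for every reward function, while every mixture of policies from identifiable scopes has worst-case gap at least $1-\varepsilon$. Finally, although identifiability of a scope is decidable in polynomial time, that of a given policy is $\mathsf{C_=P}$-complete.

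## 1 Introduction

Imitation learning replaces the design of a reward function with the observation of an expert. In IRL, the imitator plays against an adversary who picks the reward most favorable to the expert (Syed & Schapire, 2008; Ho & Ermon, 2016). The game requires the imitator to predict the consequences of its own policy, and unobserved confounders (UCs) in the demonstrations can make this impossible.

Causal imitation learning uses a causal diagram to decide what can be learned in spite of UCs. Zhang et al. (2020) and Kumor et al. (2021) gave criteria for behavioral cloning. For IRL, Ruan et al. (2023) derived a canonical equation for minimal $\pi$-backdoor admissible scopes (their Thm. 1), and then for all identifiable scopes (their Thm. 2). Their second theorem rests on the algorithm of Tian (2008), which is complete when the policy may be an *arbitrary* function of its inputs (Shpitser & Sherman, 2018; Correa & Bareinboim, 2019). A scope is therefore discarded as soon as one of its policies is not identifiable.

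To see what is lost, consider a driver choosing an acceleration $X$. Bits $Z^0,Z^1$ describe two neighboring cars, a bit $S$ indicates which car matters, and $W$ is the road condition. The diagram is Fig. 1a with $k=1$. Let all observed variables be independent fair bits, and let the reward be $1$ when $X=Z^S$ and $0$ otherwise. The expert earns $1/2$. No identifiable scope contains both $Z^0$ and $Z^1$, so policies from such scopes, and their mixtures, earn at most $3/4$. The policy $X\leftarrow Z^S$ earns $1$. Its value is nevertheless identifiable: one adjusts for $\{W,Z^0\}$ when $S=0$, and for $Z^1$ when $S=1$.

| | Directed arrows | Bi-directed arrows |
|---|---|---|
| (a) | $X\to Y$, $\ S_l\to Y$, $\ W_l\to Z_l^0$ | $X\leftrightarrow W_l\leftrightarrow Z_l^1\leftrightarrow Y$, $\ Z_l^0\leftrightarrow Y$ |
| (b) | $X\to T\to R\to Y$, $\ S_l\to R$, $\ W_l\to Z_l^0$ | $X\leftrightarrow R\leftrightarrow Z_l^1\leftrightarrow W_l\leftrightarrow T$, $\ Z_l^0\leftrightarrow R$ |
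| (c) | $X\to Y$ | $X\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_k\leftrightarrow Y$ |

Figure 1: Three diagrams with action $X$ and latent reward $Y$, where $l=1,\dots,k$. The imitator may read the variables named $S$, $W$ and $Z$.

Which policies can be recovered in this way, or in any other? We answer this question with three contributions. (1) We give a necessary and sufficient condition for a single policy to admit the canonical equation, together with an explicit formula (Thm. 1). (2) We show that causal IRL over all these policies is one convex problem (Prop. 1), which can improve on all identifiable scopes by almost the whole reward range (Thm. 2). (3) We determine the complexity of testing the condition (Thm. 3). Appendix A contains the proofs, and Appendix B discusses related work and the origin of the techniques.

### 1.1 Preliminaries

The endogenous variables are $\mathbf V=\mathbf O\cup\{Y\}$, where $\mathbf O$ is observed and $Y$ is a latent real-valued reward. Other latent variables are projected out, as in Ruan et al. (2023, Sec. 3). Each $V$ has a finite domain of size $d_V\ge2$, and $d_{\mathbf D}=\prod_{V\in\mathbf D}d_V$.

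The causal diagram $\mathcal G$ has directed and bi-directed arrows and no directed cycle. The reward $Y$ has no children. We write $pa(\mathbf D)$ for the set of nodes with a child in $\mathbf D$, and $Pa(\mathbf D)=\mathbf D\cup pa(\mathbf D)$. The *sinks* of $\mathbf D$ form the set $sk(\mathbf D)=\mathbf D\setminus pa(\mathbf D)$. A nonempty set is *connected* if the bi-directed arrows inside it connect it. The *c-components* of $\mathbf D$ are its maximal connected subsets.

In a structural causal model (SCM) compatible with $\mathcal G$, each variable is a function of its parents and of exogenous variables. The exogenous variables are mutually independent, and two nodes may share one only if a bi-directed arrow joins them. A *model* is a compatible SCM with $P(\mathbf o)>0$ for all $\mathbf o$. Its *c-factors* are $Q[\mathbf D](\mathbf v)=P(\mathbf d\mid \mathrm{do}(\mathbf v\setminus\mathbf d))$.

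## 2 Causal IRL with Individual Policies

Let $\mathbf X=\{X_1,\dots,X_n\}\subseteq\mathbf O$ be the actions, and let $\mathbf N=\mathbf V\setminus\mathbf X$. Action $X_i$ may read a set $\mathbf{PA}_i^*\subseteq\mathbf O\setminus\{X_i\}$. We assume that replacing the parents of every $X_i$ with $\mathbf{PA}_i^*$ creates no cycle. A *scope* selects sets $\mathbf Z_i\subseteq\mathbf{PA}_i^*$, and a policy with that scope consists of decision rules $\pi_i(x_i\mid\mathbf z_i)$. Its *kernel* is
$$\kappa_\pi(\mathbf o)=\prod_i\pi_i(x_i\mid\mathbf z_i).$$
We also count as policies the finite mixtures, which draw one such policy at the start of an episode. The kernel of a mixture is the corresponding average of kernels. In all cases,
$$P(\mathbf v\mid\mathrm{do}(\pi))=\kappa_\pi(\mathbf o)\,Q[\mathbf N](\mathbf v).\tag{1}$$

Let $\mathscr M$ be a nonempty class of models with the observed distribution $P(\mathbf O)$, possibly narrowed by knowledge of the reward. Causal IRL minimizes
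$$\mathrm{gap}(\pi)=\sup_{M\in\mathscr M}\big(\mathbb E_M[Y]-\mathbb E_M[Y\mid\mathrm{do}(\pi)]\big).$$

**Definition 1** (Ruan et al., 2023)**.** A policy $\pi$ is *identifiable* if any two models with the same $P(\mathbf O,Y)$ have the same $\mathbb E[Y\mid\mathrm{do}(\pi)]$. A scope is identifiable if all of its policies are.

### 2.1 Hedge-Additivity Criterion

The graphical part of the criterion uses a set version of the hedges of Shpitser & Pearl (2006).

**Definition 2.** A *hedge* for a connected set $\mathbf C$ is a connected set $\mathbf F\supsetneq\mathbf C$ with $sk(\mathbf F)\subseteq\mathbf C$. A set is *hedged* if one of its c-components has a hedge, and *hedge-free* otherwise.

**Definition 3.** A set $\mathbf D\subseteq\mathbf N$ is *ancestral* if $pa(\mathbf D)\cap\mathbf N\subseteq\mathbf D$. A *view* is an ancestral set containing $Y$. The smallest view is denoted by $\mathbf D_0$.

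The other part of the criterion concerns the policy. Let $A_W$ be the operator that averages a function uniformly over the values of $W$.

**Definition 4.** The *interaction* of $\pi$ at a view $\mathbf D$ is the function
$$I_{\mathbf D}(\pi)=\prod_{W\in sk(\mathbf D)\setminus\{Y\}}(1-A_W)\prod_{W\notin Pa(\mathbf D)}A_W\ \kappa_\pi .\tag{2}$$
The policy is *hedge-additive* if $I_{\mathbf D}(\pi)\equiv0$ for every hedged view $\mathbf D$.

In words, we average out the variables outside the view and its parents. The result must be a sum of terms, each of which ignores at least one observed sink of the view.

Two more objects appear in the identification formula. The *masked policy* $\pi^{\mathbf D}$ draws independent uniform substitutes for the variables in $\mathbf N\setminus\mathbf D$, and runs $\pi$ with these in place of the true values. The integers $m(\mathbf D)$, indexed by hedge-free views, are determined from the largest views downward by
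$$\sum_{\text{hedge-free views }\mathbf D\supseteq\mathbf E}m(\mathbf D)=1\qquad\text{for every hedge-free view }\mathbf E.\tag{3}$$

**Theorem 1.** *For every causal diagram $\mathcal G$ and every policy $\pi$, the following are equivalent.*

1. *$\pi$ is hedge-additive.*
2. *$\pi$ is identifiable.*
3. *There is a real-valued $\rho_\pi$, determined by $\pi$ and $P(\mathbf O)$, such that every model satisfies*
$$\mathbb E[Y\mid\mathrm{do}(\pi)]=\sum_{\mathbf o}\mathbb E[Y\mid\mathbf o]\,\rho_\pi(\mathbf o).\tag{4}$$

*When they hold, $\rho_\pi$ can be taken linear in $\kappa_\pi$, and*
$$\mathbb E[Y\mid\mathrm{do}(\pi)]=\sum_{\text{hedge-free views }\mathbf D}m(\mathbf D)\,\mathbb E[Y\mid\mathrm{do}(\pi^{\mathbf D})],\tag{5}$$
*where each $\pi^{\mathbf D}$ in the sum is identifiable. When they fail, two models with the same strictly positive $P(\mathbf O,Y)$ give $\pi$ different values.*

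Every policy covered by Thm. 1 or Thm. 2 of Ruan et al. (2023) is identifiable, and hence hedge-additive. Conversely, any formula of their type makes the policy identifiable, so no such formula can cover more policies than ours.

For the driving example, the hedged views are $\{S,Y,W,Z^1\}$ and $\{S,Y,W,Z^0,Z^1\}$. A policy that ignores $W$ is therefore identifiable exactly when
$$\pi(x\mid s,z^0,z^1)=g(x,s,z^0)+h(x,s,z^1)$$
for some functions $g,h$. Eq. (5) adds the values of the policies masked to $\{S,Y,W,Z^0\}$ and $\{S,Y,Z^1\}$, and subtracts that of the policy masked to $\{S,Y\}$.

The criterion also reaches policies that cannot be handled by splitting into cases. In Fig. 1c with $k=3$ and binary variables, the only hedged view is $\{Z_1,Z_2,Z_3,Y\}$. The policy $X\leftarrow\mathbb 1\{Z_1=Z_2=Z_3\}$ has to read all three covariates when they agree. It is still identifiable, because
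$$2\cdot\mathbb 1\{z_1=z_2=z_3\}=\mathbb 1\{z_1=z_2\}+\mathbb 1\{z_1=z_3\}+\mathbb 1\{z_2=z_3\}-1 .$$
The majority vote $z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3$ has the same scope and is not identifiable.

### 2.2 Imitation via a Single Convex Game

Hedge-additivity is a linear condition on the kernel. We can thus optimize over all identifiable policies at once. Let $\mathscr R=\{\mathbb E_M[Y\mid\mathbf O=\cdot\,]:M\in\mathscr M\}$, and write $\rho_\kappa$ for the linear choice of $\rho_\pi$ in Thm. 1.

**Proposition 1.** *The kernels of identifiable policies form a polytope $\mathcal K$, which is nonempty if and only if $\mathbf D_0$ is hedge-free. In that case, the least gap of an identifiable policy is the value of the convex problem*
$$\nu^*=\min_{\kappa\in\mathcal K}\ \sup_{r\in\mathscr R}\ \sum_{\mathbf o}r(\mathbf o)\big(P(\mathbf o)-\rho_\kappa(\mathbf o)\big).\tag{6}$$
*Suppose further that $\mathscr R$ is the convex hull of $k$ given features, and that each $\mathbf{PA}_i^*$ consists of all predecessors of $X_i$ in a fixed order of $\mathbf O$. Then Eq. (6) is a linear program that can be constructed with $\mathrm{poly}(k,d_{\mathbf O})$ arithmetic operations.*

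Eq. (6) is the canonical equation of Ruan et al. (2023), with a single scope replaced by $\mathcal K$. The parameter $d_{\mathbf O}$ is the size of the table $P(\mathbf O)$. We do not require $\rho_\kappa$ to be nonnegative.

## 3 Causal Imitation without Identifiable Scopes

We now measure how much the larger class gains. Call a policy *scope-based* if it is a mixture of policies that each have an identifiable scope, where the scopes may differ. This includes every output of the methods of Ruan et al. (2023).

**Theorem 2.** *For every $\varepsilon>0$, there are instances of both of the following kinds, with one action and $Y\in\{0,1\}$.*

1. *A minimal $\pi$-backdoor admissible scope exists, and $\mathbb E[Y\mid\mathbf o]$ is known. Every scope-based policy has gap at least $-\varepsilon$, while a deterministic hedge-additive policy has gap at most $-1+\varepsilon$.*
2. *The class $\mathscr M$ contains all models with the given $P(\mathbf O)$. Every scope-based policy has gap at least $1-\varepsilon$, while a deterministic hedge-additive policy earns exactly the expert's expected reward in every $M\in\mathscr M$.*

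The first part lies within the setting of Thm. 1 of Ruan et al. (2023). The second needs no knowledge of the reward beyond the diagram. The instances use Figs. 1a and 1b.

### 3.1 Testing a Given Policy

Identifiability of a scope can be decided in polynomial time (Tian, 2008). Def. 4 may involve exponentially many views, and the next result shows that the difficulty is inherent. Recall that $\mathsf{C_=P}\supseteq\mathsf{coNP}$ is the exact counting class. Its standard complete problem asks whether a Boolean circuit accepts exactly half of its inputs.

**Theorem 3.** *Given a diagram, the domains, and decision rules $\pi_1,\dots,\pi_n$ as tables of rationals, deciding whether $\pi$ is identifiable is $\mathsf{C_=P}$-complete. Hardness holds for binary variables and deterministic rules with at most two inputs each.*

In particular, no complete criterion can be checked in polynomial time unless $\mathsf P=\mathsf{NP}$.

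## 4 Conclusion

The canonical equation of causal IRL applies to a policy exactly when its interactions vanish at all hedged views (Thm. 1). These policies can be optimized jointly (Prop. 1), and they can imitate perfectly where identifiable scopes fail almost completely (Thm. 2). The results assume finite domains, a terminal reward and a positive $P(\mathbf O)$. They concern identifiability over all models of a diagram. For a particular distribution, a policy outside the class may still have a useful worst-case guarantee.

## A Proofs

We regard all functions as functions of $\mathbf v$, with inner product $\langle f,g\rangle=\sum_{\mathbf v}f(\mathbf v)g(\mathbf v)$. The $A_W$ are commuting orthogonal projections, and we put $A_{\mathbf H}=\prod_{W\in\mathbf H}A_W$. For any $\mathbf D\subseteq\mathbf V$, define
$$q_{\mathbf D}=d_{\mathbf D}\,Q[\mathbf D],\qquad \Delta_{\mathbf D}=\prod_{W\in sk(\mathbf D)}(1-A_W)\prod_{W\notin Pa(\mathbf D)}A_W,\qquad \mathcal H_{\mathbf D}=\operatorname{range}\Delta_{\mathbf D}.$$

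The number $Q[\mathbf D](\mathbf v)$ is the probability that every mechanism in $\mathbf D$ returns its value in $\mathbf v$ when its parents are set as in $\mathbf v$. We use the following standard consequences (Tian, 2002, Lems. 10 and 11).

- **(Q1)** $q_{\mathbf D}$ depends only on $Pa(\mathbf D)$, $q_\emptyset=1$, and $Q[\mathbf V]=P(\mathbf V)$. For $\mathbf D\subseteq\mathbf O$, we have $Q[\mathbf D]\ge Q[\mathbf O]=P(\mathbf O)>0$.
- **(Q2)** $A_Wq_{\mathbf D}=q_{\mathbf D\setminus\{W\}}$ for $W\in sk(\mathbf D)$.
- **(Q3)** $q_{\mathbf D}$ is the product of $q_{\mathbf C}$ over the c-components $\mathbf C$ of $\mathbf D$.
- **(Q4)** Order $\mathbf T\subseteq\mathbf O$ topologically as $T_1,T_2,\dots$. Each c-component $\mathbf C$ of $\mathbf T$ satisfies $Q[\mathbf C]=\prod_{j:T_j\in\mathbf C}Q[T_1,\dots,T_j]/Q[T_1,\dots,T_{j-1}]$. By (Q2), this is a function of $Q[\mathbf T]$.

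Deleting one sink leaves the other sinks as sinks. Hence (Q1) and (Q2) give
$$\Delta_{\mathbf D}q_{\mathbf D}=\sum_{\mathbf H\subseteq sk(\mathbf D)}(-1)^{|\mathbf H|}q_{\mathbf D\setminus\mathbf H}.\tag{7}$$

### A.1 Sufficiency

**Lemma 1.**

1. *$\mathbf V$ is hedge-free. If $\mathbf D$ is hedge-free, then so are all unions of its c-components, and so is $\mathbf D\setminus\{W\}$ for every $W\in sk(\mathbf D)$.*
2. *Whether a set is hedged can be decided in polynomial time.*
3. *Let $\mathbf D$ be hedge-free. If $Y\notin\mathbf D$, then $Q[\mathbf D]$ is determined by $P(\mathbf O)$. If $Y\in\mathbf D$, there is a matrix $K_{\mathbf D}$, determined by $P(\mathbf O)$, with*
$$Q[\mathbf D](\mathbf o,y)=\sum_{\mathbf o'}K_{\mathbf D}(\mathbf o,\mathbf o')P(y\mid\mathbf o').\tag{8}$$

*Proof.* (1) The claims about $\mathbf V$ and about unions follow directly from Def. 2. Let $\mathbf C'$ be a c-component of $\mathbf D\setminus\{W\}$, contained in the c-component $\mathbf C$ of $\mathbf D$. Suppose that $\mathbf F$ is a hedge for $\mathbf C'$.

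The set $\mathbf F\cup\mathbf C$ is connected, and its sinks lie in $\mathbf C$. Since $\mathbf C$ has no hedge, $\mathbf F\subseteq\mathbf C$. If $W$ belonged to $\mathbf F$, it would be a sink of $\mathbf F$ outside $\mathbf C'$. So $\mathbf F$ is a connected subset of $\mathbf D\setminus\{W\}$ that properly contains $\mathbf C'$, a contradiction.

(2) Given a connected set $\mathbf C$, start from $\mathbf T=\mathbf V$ and apply the following moves while possible:

- delete a sink of $\mathbf T$ that lies outside $\mathbf C$;
- if $\mathbf T$ is not connected, replace it with its c-component containing $\mathbf C$.

The final set is either $\mathbf C$ or a hedge for $\mathbf C$. Both moves keep every hedge for $\mathbf C$ inside $\mathbf T$. Thus the process ends at $\mathbf C$ exactly when $\mathbf C$ has no hedge.

(3) Run this process for each c-component $\mathbf C$ of $\mathbf D$. All sets encountered are hedge-free by part 1. If $Y\notin\mathbf C$, delete $Y$ first. Then (Q2) and (Q4) compute $Q[\mathbf C]$ from $P(\mathbf O)$. With (Q3), this proves the first claim.

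Now let $Y\in\mathbf C$. The factor $Q[\mathbf V]=P(\mathbf o)P(y\mid\mathbf o)$ has the form (8), and summing over an observed sink preserves that form. By (Q3), passing from $\mathbf T$ to its c-component $\mathbf T'\ni Y$ divides by $Q[\mathbf T\setminus\mathbf T']$. This divisor is positive, and the first claim shows that $P(\mathbf O)$ determines it. So $Q[\mathbf C]$ has the form (8), and therefore so does $Q[\mathbf D]=Q[\mathbf C]\,Q[\mathbf D\setminus\mathbf C]$. □

If $\mathbf E\subsetneq\mathbf D$ are ancestral, a topologically last node of $\mathbf D\setminus\mathbf E$ is a sink of $\mathbf D$. Hence $\mathbf E$ is reached from $\mathbf D$ by deleting sinks one at a time. It follows that
$$q_{\mathbf E}=A_{\mathbf D\setminus\mathbf E}\,q_{\mathbf D},\qquad\text{and $\mathbf E$ is hedge-free whenever $\mathbf D$ is.}\tag{9}$$

**Lemma 2.** *Let $\bar y$ be the arithmetic mean of the domain of $Y$, and put $f_{\mathbf E}=(y-\bar y)I_{\mathbf E}(\pi)/d_{\mathbf N}$ for each view $\mathbf E$. Then $f_{\mathbf E}\in\mathcal H_{\mathbf E}$, and every view $\mathbf D$ satisfies*
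$$\mathbb E[Y\mid\mathrm{do}(\pi^{\mathbf D})]=\frac{\langle y\kappa_\pi,q_{\mathbf D}\rangle}{d_{\mathbf N}}=\bar y+\sum_{\text{views }\mathbf E\subseteq\mathbf D}\langle f_{\mathbf E},q_{\mathbf E}\rangle.\tag{10}$$

*Proof.* The kernel of $\pi^{\mathbf D}$ is $A_{\mathbf N\setminus\mathbf D}\kappa_\pi$. For any function $u(y)$, Eqs. (1) and (9) give
$$d_{\mathbf N}\,\mathbb E[u(Y)\mid\mathrm{do}(\pi^{\mathbf D})]=\langle A_{\mathbf N\setminus\mathbf D}(u\kappa_\pi),q_{\mathbf N}\rangle=\langle u\kappa_\pi,q_{\mathbf D}\rangle .$$
Taking $u=y$ proves the first equality. Taking $u=y-\bar y$ shows that the value is also $\bar y+\langle f,q_{\mathbf D}\rangle$, where $f=(y-\bar y)\kappa_\pi/d_{\mathbf N}$.

We next show that
$$q_{\mathbf D}=\sum_{\text{ancestral }\mathbf E\subseteq\mathbf D}\Delta_{\mathbf E}q_{\mathbf E}.\tag{11}$$
Expand the right side by Eq. (7), and group the terms by the ancestral set $\mathbf E'=\mathbf E\setminus\mathbf H$. For fixed $\mathbf E'$, the sets $\mathbf H$ that occur are exactly the subsets of
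$$\{W\in\mathbf D\setminus\mathbf E':\ pa(W)\cap\mathbf N\subseteq\mathbf E'\}.$$
If $\mathbf E'\ne\mathbf D$, this set contains a topologically first node of $\mathbf D\setminus\mathbf E'$, so the signs cancel. Only $q_{\mathbf D}$ remains.

Finally, $\langle f,\Delta_{\mathbf E}q_{\mathbf E}\rangle=\langle\Delta_{\mathbf E}f,q_{\mathbf E}\rangle$. If $Y\notin\mathbf E$, then $\Delta_{\mathbf E}$ contains the factor $A_Y$, and $\Delta_{\mathbf E}f=0$. If $Y\in\mathbf E$, then $Y$ is a sink of $\mathbf E$, and $\Delta_{\mathbf E}f=f_{\mathbf E}$. □

**Proof of Theorem 1, (1) ⇒ (3) ⇒ (2).** Let $\pi$ be hedge-additive. Since $sk(\mathbf D_0)=\{Y\}$, the function $I_{\mathbf D_0}(\pi)$ is an average of the nonnegative, nonzero function $\kappa_\pi$. It does not vanish, so $\mathbf D_0$ is hedge-free. Eq. (3) at $\mathbf D_0$ then gives $\sum_{\mathbf D}m(\mathbf D)=1$.

Multiply Eq. (10) by $m(\mathbf D)$ and sum over hedge-free views. By Eqs. (3) and (9), the result is
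$$\bar y+\sum_{\text{hedge-free views }\mathbf E}\langle f_{\mathbf E},q_{\mathbf E}\rangle .$$
Every hedged view has $f_{\mathbf E}=0$. Hence this expression equals Eq. (10) at $\mathbf D=\mathbf N$, which is $\mathbb E[Y\mid\mathrm{do}(\pi)]$. This proves Eq. (5).

Substituting Eq. (8) into the middle term of Eq. (10) shows that each $\pi^{\mathbf D}$ in Eq. (5) is identifiable. It also yields Eq. (4), with
$$\rho_\pi(\mathbf o')=\sum_{\text{hedge-free views }\mathbf D}m(\mathbf D)\frac{d_{\mathbf D}}{d_{\mathbf N}}\sum_{\mathbf o}\kappa_\pi(\mathbf o)K_{\mathbf D}(\mathbf o,\mathbf o').\tag{12}$$
This is linear in $\kappa_\pi$. The implication (3) ⇒ (2) is immediate. □

### A.2 Necessity

We must exclude cancellation among the terms of Eq. (10) for a policy that we do not get to choose. We first express all c-factors in coordinates that models can vary freely.

**Lemma 3.** *If $\mathbf D_1,\dots,\mathbf D_s$ partition $\mathbf D$, then the products $h_1\cdots h_s$ with $h_j\in\mathcal H_{\mathbf D_j}$ span $\mathcal H_{\mathbf D}$.*

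*Proof.* The space $\mathcal H_{\mathbf D}$ is a tensor product over the variables $W$. Its factor consists of the mean-zero functions if $W\in sk(\mathbf D)$, of all functions if $W\in pa(\mathbf D)$, and of the constants otherwise. It thus suffices to compare the spans one variable at a time.

If $W\notin Pa(\mathbf D)$, every part contributes constants. If $W\in sk(\mathbf D)$, the part containing $W$ contributes the mean-zero functions, and the other parts contribute constants. If $W\in pa(\mathbf D)$, some part contributes all functions. Each other part offers a function without zeros, namely $1$ or $(d_W-1,-1,\dots,-1)$, so every function of $W$ is a product. □

Let $\Theta=\bigoplus_{\mathbf C}\mathcal H_{\mathbf C}$, where $\mathbf C$ ranges over all connected subsets of $\mathbf V$. The *coordinates* $\theta(M)\in\Theta$ of a model are $\theta_{\mathbf C}=\Delta_{\mathbf C}q_{\mathbf C}$. For $t\in\mathbb R^{\mathbf V}$, put $t^{\mathbf E}=\prod_{V\in\mathbf E}t_V$ and $(t\cdot\theta)_{\mathbf C}=t^{\mathbf C}\theta_{\mathbf C}$.

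**Lemma 4.** *There are polynomial maps $p_{\mathbf D}$ on $\Theta$ with $q_{\mathbf D}=p_{\mathbf D}(\theta(M))$ in every model, and with the following properties.*

1. *If $\mathbf D$ is hedge-free, then $p_{\mathbf D}$ involves no $\theta_{\mathbf C}$ with $\mathbf C$ hedged.*
2. *As a polynomial in $t$, $p_{\mathbf D}(t\cdot\theta)$ contains only monomials $t^{\mathbf E}$ with $\mathbf E\subseteq\mathbf D$. The coefficient of $t^{\mathbf D}$ is the product of $\theta_{\mathbf C}$ over the c-components of $\mathbf D$.*

*Proof.* Set $p_\emptyset=1$. If $\mathbf D$ has several c-components, let $p_{\mathbf D}$ be the product of their maps. For connected $\mathbf C$, set
$$p_{\mathbf C}=\theta_{\mathbf C}-\sum_{\emptyset\ne\mathbf H\subseteq sk(\mathbf C)}(-1)^{|\mathbf H|}p_{\mathbf C\setminus\mathbf H}.$$
We argue by induction on the size of the set. The identity $q_{\mathbf D}=p_{\mathbf D}(\theta(M))$ follows from (Q3) and Eq. (7). Property 1 follows from part 1 of Lem. 1. For property 2, each $p_{\mathbf C\setminus\mathbf H}(t\cdot\theta)$ omits some $t_V$ with $V\in\mathbf C$, and different c-components use disjoint sets of variables $t_V$. □

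**Lemma 5.** *There is a nonempty open subset of $\Theta$ in which every point is $\theta(M)$ for a model with strictly positive $P(\mathbf V)$.*

*Proof.* By Lem. 3, each $\mathcal H_{\mathbf C}$ has a basis of products over its single nodes. List all these basis elements, for all connected sets, as
$$b_j=\prod_{V\in\mathbf C_j}h_{j,V},\qquad h_{j,V}\in\mathcal H_{\{V\}}.$$
For each $j$, fix a rooted spanning tree $\tau_j$ of $\mathbf C_j$ made of bi-directed arrows. Draw independent uniform signs $\sigma_{j,e}\in\{\pm1\}$ for all $j$ and $e\in\tau_j$. The UC on an arrow $e$ is the list of the signs attached to $e$.

Choose $\eta>0$ such that $\eta\sum_{j:V\in\mathbf C_j}\max|h_{j,V}|<1$ for every $V$. Take any numbers $a_j$ with $|a_j|<\eta^{|\mathbf C_j|}$. Put $\lambda_{j,V}=a_j/\eta^{|\mathbf C_j|-1}$ at the root of $\tau_j$, and $\lambda_{j,V}=\eta$ at its other nodes. Define
$$g_V=\sum_{j:V\in\mathbf C_j}\lambda_{j,V}\,h_{j,V}\prod_{e\in\tau_j,\ e\ni V}\sigma_{j,e}.$$
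Then $|g_V|<1$ and $A_Vg_V=0$. Moreover, $g_V$ depends only on $V$, its parents and the UCs adjacent to $V$. Using private noise, we may therefore draw $V$ with conditional probabilities $(1+g_V)/d_V$. This defines a model with $P(\mathbf V)>0$ and
$$q_{\mathbf D}=\mathbb E_\sigma\prod_{V\in\mathbf D}(1+g_V).$$

Expand the product. In each term, every node of $\mathbf D$ selects either the constant $1$ or one index $j$. Let $\mathbf E_j$ be the set of nodes that select $j$. The expectation vanishes if an edge of some $\tau_j$ has exactly one endpoint in $\mathbf E_j$. Since $\tau_j$ is connected, the surviving terms are those with $\mathbf E_j\in\{\emptyset,\mathbf C_j\}$ for all $j$. In such a term, each selected index contributes $a_jb_j$. Writing $c_{\mathbf C}=\sum_{j:\mathbf C_j=\mathbf C}a_jb_j$, we obtain
$$q_{\mathbf D}=\sum_{\mathcal P}\prod_{\mathbf C\in\mathcal P}c_{\mathbf C},$$
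where $\mathcal P$ ranges over all families of pairwise disjoint connected subsets of $\mathbf D$, including the empty family.

Since $\Delta_{\mathbf C}c_{\mathbf C}=c_{\mathbf C}$, it follows that
$$\theta_{\mathbf C}=c_{\mathbf C}+\big(\text{a fixed polynomial in the }c_{\mathbf C'}\text{ with }\mathbf C'\subsetneq\mathbf C\big).$$
This triangular polynomial map on $\Theta$ has a polynomial inverse, found by solving in order of increasing $|\mathbf C|$. It is therefore a homeomorphism. The permitted values of $c$ form a nonempty open set, and so does their image. □

**Proof of Theorem 1, (2) ⇒ (1).** Suppose that $\pi$ is not hedge-additive. Choose a view $\mathbf D$ that is inclusion-maximal among the hedged views with $f_{\mathbf D}\ne0$. By Eq. (9), every larger view $\mathbf E$ is hedged, and so has $f_{\mathbf E}=0$. Let $\mathbf C_0$ be a c-component of $\mathbf D$ that has a hedge.

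By Lems. 2 and 4, the value of $\pi$ in a model $M$ is $\bar y+\Phi(\theta(M))$, where
$$\Phi(\theta)=\sum_{\text{views }\mathbf E}\langle f_{\mathbf E},p_{\mathbf E}(\theta)\rangle .$$
Only views containing $\mathbf D$ can contribute to the coefficient of $t^{\mathbf D}$ in $\Phi(t\cdot\theta)$. That coefficient is therefore
$$\Psi(\theta)=\Big\langle f_{\mathbf D},\prod_{\text{c-components }\mathbf C\text{ of }\mathbf D}\theta_{\mathbf C}\Big\rangle .$$
Since $0\ne f_{\mathbf D}\in\mathcal H_{\mathbf D}$, Lem. 3 shows that $\Psi$ is not identically zero. It vanishes when $\theta_{\mathbf C_0}=0$. Thus $\Psi$ depends on $\theta_{\mathbf C_0}$, and consequently so does $\Phi$.

Some partial derivative of $\Phi$ in a coordinate of $\theta_{\mathbf C_0}$ is then a nonzero polynomial. It is nonzero at some point of the open set of Lem. 5. Moving slightly along that coordinate gives two models with strictly positive distributions, whose coordinates differ only in $\theta_{\mathbf C_0}$, and in which $\pi$ has different values.

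The set $\mathbf V$ is hedge-free, so $P(\mathbf V)=p_{\mathbf V}(\theta)/d_{\mathbf V}$ does not involve $\theta_{\mathbf C_0}$. The two models thus share $P(\mathbf O,Y)$. Hence $\pi$ is not identifiable, and the last assertion of the theorem holds as well. □

### A.3 The Convex Game

**Proof of Proposition 1.** Each decision rule is a mixture of deterministic rules, and the kernel is multilinear in the rules. The set of all kernels is therefore the convex hull of the finitely many deterministic kernels. By Thm. 1, $\mathcal K$ is its intersection with a linear subspace.

Sec. A.1 showed that $\mathbf D_0$ is hedge-free if $\mathcal K\ne\emptyset$. Conversely, every view other than $\mathbf D_0$ has a sink different from $Y$, so the constant kernel of the uniform policy has no interaction there. That kernel belongs to $\mathcal K$ when $\mathbf D_0$ is hedge-free.

Eq. (6) follows from Eq. (4) and $\mathbb E[Y]=\sum_{\mathbf o}\mathbb E[Y\mid\mathbf o]P(\mathbf o)$. Its objective is a supremum of affine functions with bounded coefficients, so it is convex and continuous.

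For the last claim, let the order be $O_1,\dots,O_s$. Introduce nonnegative unknowns $\kappa_j(o_1,\dots,o_j)$ with $\kappa_0=1$, subject to
$$\kappa_j=\kappa_{j-1}\quad(O_j\notin\mathbf X),\qquad\sum_{o_j}\kappa_j=\kappa_{j-1}\quad(O_j\in\mathbf X).$$
The partial products of decision rules satisfy these equations, as do their mixtures. Conversely, the ratios $\kappa_j/\kappa_{j-1}$ define a policy with kernel $\kappa_s$, with arbitrary rules where the denominator is zero.

Add the linear equations of Def. 4, and minimize a common upper bound on the $k$ feature gaps. There are at most $2^{|\mathbf O|}\le d_{\mathbf O}$ views. Eq. (3) and the proof of Lem. 1 compute all $m(\mathbf D)$ and $K_{\mathbf D}$ in $\mathrm{poly}(d_{\mathbf O})$ arithmetic operations. Eq. (12) then gives the coefficients of the program. □

### A.4 The Separation

**Proof of Theorem 2.** We use Figs. 1a and 1b, with $X,T\in\{0,1\}^k$ and all other variables binary.

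*Hedged views.* In both diagrams, $X$ has no parent and a single child $X^+$. Let $\mathbf F$ be a hedge for a c-component $\mathbf C$ of a view $\mathbf D$. Every node of $\mathbf F$ is an ancestor of $\mathbf C$, so $\mathbf F\subseteq\mathbf D\cup\{X\}$. Maximality of $\mathbf C$ forces $X\in\mathbf F$. As $X$ is not a sink of $\mathbf F$, also $X^+\in\mathbf F$. Hence a bi-directed path joins $X$ to $X^+$ inside $\mathbf D\cup\{X\}$.

Conversely, the nodes other than $X$ on such a path lie in one c-component $\mathbf C$ of $\mathbf D$, and $\mathbf C\cup\{X\}$ is a hedge. Thus, in both diagrams, a view is hedged exactly when it contains $W_l$ and $Z_l^1$ for some $l$.

*An identifiable policy.* Let $\pi^*$ set the $l$-th bit of $X$ to $Z_l^{S_l}$, for every $l$. Consider a view containing $W_l$ and $Z_l^1$. If it omits $Z_l^0$, then $W_l$ is a sink, and $(1-A_{W_l})\kappa_{\pi^*}=0$. Otherwise, $Z_l^0$ and $Z_l^1$ are both sinks. For each value of $s_l$ the kernel ignores one of them, so $(1-A_{Z_l^0})(1-A_{Z_l^1})\kappa_{\pi^*}=0$. Therefore $\pi^*$ is hedge-additive.

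*Identifiable scopes.* The policy $X\leftarrow(Z_l^0\oplus Z_l^1,0,\dots,0)$ has a nonzero interaction at the hedged view $\mathbf D_0\cup\{W_l,Z_l^0,Z_l^1\}$. By Thm. 1, an identifiable scope must omit some $Z_l^{b_l}$ for every $l$.

In both instances, let $S_l,W_l,U_l^0,U_l^1$ be independent fair bits, and set $Z_l^b\leftarrow U_l^b$. Here $U_l^b$ is the UC joining $Z_l^b$ to $Y$ in Fig. 1a, and to $R$ in Fig. 1b. Put $U^*=(U_l^{S_l})_{l\le k}$.

Fix an identifiable scope. Given all the $S_l$ and the inputs of the scope, the bits of $U^*$ with $S_l=b_l$ remain independent and fair. Hence its policies satisfy
$$P(X=U^*\mid\mathrm{do}(\pi))\le\mathbb E\,2^{-|\{l:S_l=b_l\}|}=(3/4)^k.\tag{13}$$
By averaging, the bound $(3/4)^k$ holds for all scope-based policies.

*Part 1.* In Fig. 1a, every backdoor path from $X$ to $Y$ contains a collider. The empty scope is thus minimal $\pi$-backdoor admissible. Let the expert choose $X$ uniformly and independently, and let $Y\leftarrow\mathbb 1\{X=U^*\}$. Then $P(\mathbf O)$ is uniform.

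Let $\mathscr M$ consist of the models with this $P(\mathbf O)$ and this $\mathbb E[Y\mid\mathbf o]$. As $Y$ is binary, they all share $P(\mathbf O,Y)$, so each identifiable policy has a single value on $\mathscr M$. The expert earns $2^{-k}$, scope-based policies earn at most $(3/4)^k$, and $\pi^*$ earns $1$. A large $k$ proves the claim, and $k=1$ gives the example of Sec. 1.

*Part 2.* In Fig. 1b, let the UC on $X\leftrightarrow R$ be a uniform $U\in\{0,1\}^k$. Fix $\delta\in(0,1/2)$, and define a model $M$ with independent private noises:

- The expert plays $X\leftarrow U$.
- $T$ equals $X$ with probability $1-\delta$, and otherwise equals a fresh uniform string $T'$.
- $R$ equals $\mathbb 1\{T\in\{U,U^*\}\}$, flipped with probability $\delta$.
- $Y\leftarrow R$.

Then $P(\mathbf O)>0$ and $\mathbb E_M[Y]\ge1-2\delta$. Under a scope-based policy, $T$ is independent of $U$, and Eq. (13) gives $P(T=U^*)\le(3/4)^k$. The policy therefore earns at most $\delta+2^{-k}+(3/4)^k$. Its gap is at least $1-3\delta-2(3/4)^k$, which exceeds $1-\varepsilon$ for small $\delta$ and large $k$.

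Under both the expert and $\pi^*$, the event $T\in\{U,U^*\}$ has probability $1-\delta+\delta P(T'\in\{U,U^*\})$. So in $M$, the variable $R$ has the same distribution under both.

Now let $M'$ be any model with the same $P(\mathbf O)$. The only arrow at $Y$ is $R\to Y$, so $P_{M'}(\mathbf o,y)=P(\mathbf o)P_{M'}(y\mid r)$. Replace the mechanism of $Y$ in $M$ with $P_{M'}(y\mid r)$. The resulting model has the same $P(\mathbf O,Y)$ as $M'$. Since $\pi^*$ is identifiable,
$$\mathbb E_{M'}[Y\mid\mathrm{do}(\pi^*)]=\sum_rP_M(r\mid\mathrm{do}(\pi^*))\,\mathbb E_{M'}[Y\mid r]=\sum_rP(r)\,\mathbb E_{M'}[Y\mid r]=\mathbb E_{M'}[Y].\qquad\square$$

### A.5 Complexity

We use two facts from Fenner et al. (1994). The class $\mathsf{GapP}$ contains all polynomial-time integer functions, and is closed under products and under sums over indices of polynomial length. The languages in $\mathsf{C_=P}$ are exactly the zero sets of $\mathsf{GapP}$ functions.

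**Proof of Theorem 3.** *Membership.* Let $L$ be the product of all denominators in the tables. Then $L\kappa_\pi(\mathbf o)$ is an integer computable in polynomial time. The operator in Eq. (2) is a tensor product over the variables in $\mathbf O$. After multiplication by $d_{\mathbf O}$, each of its matrix entries is also an integer computable in polynomial time. Hence $Ld_{\mathbf O}I_{\mathbf D}(\pi)(\mathbf o)$ is a $\mathsf{GapP}$ function of the instance, $\mathbf D$ and $\mathbf o$.

By Lem. 1, hedged views can be recognized in polynomial time. Therefore
$$\sum_{\text{hedged views }\mathbf D}\ \sum_{\mathbf o}\big(Ld_{\mathbf O}I_{\mathbf D}(\pi)(\mathbf o)\big)^2$$
belongs to $\mathsf{GapP}$. By Thm. 1, it is zero exactly when $\pi$ is identifiable.

*Hardness.* Given a circuit $\varphi$ on $k\ge1$ inputs, build a circuit of fan-in at most two for $\psi(\mathbf z)=\varphi(\mathbf z)\oplus z_1\oplus\cdots\oplus z_k$. Make its gates the actions $X_1,\dots,X_n$, with output $X_n$, and let $\pi_i$ evaluate gate $i$. Take the diagram of Fig. 1c with $X=X_n$, and add the other actions as isolated nodes.

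Only $X_n$ has a child in this diagram. A hedge for a connected set $\mathbf C\subseteq\mathbf N$ must therefore be $\mathbf C\cup\{X_n\}$, with $Y,Z_1\in\mathbf C$. This happens exactly when $\mathbf C=\mathbf N$, so $\mathbf N$ is the only hedged view.

Averaging the kernel over $X_1,\dots,X_{n-1}$ gives $2^{1-n}\,\mathbb 1\{x_n=\psi(\mathbf z)\}$. On binary variables, $\prod_l(1-A_{Z_l})$ is the projection onto the function $(-1)^{z_1+\cdots+z_k}$. Thus $\pi$ is identifiable if and only if, for both values of $x_n$,
$$0=\sum_{\mathbf z}(-1)^{z_1+\cdots+z_k}\,\mathbb 1\{x_n=\psi(\mathbf z)\}=\frac{(-1)^{x_n}}2\sum_{\mathbf z}(-1)^{\varphi(\mathbf z)}.$$
This holds exactly when $\varphi$ accepts half of its inputs. □

## B Related Work and Contributions

**Causal imitation learning.** The minimax formulation and the canonical equation are due to Ruan et al. (2023), the closest earlier work. The search over identifiable policy spaces goes back to Zhang et al. (2020). The recent account of Bareinboim et al. (2026, Sec. 8.2.1) also states the minimal backdoor condition for whole policy spaces. Ruan et al. (2024) treat non-identifiable Markov decision processes through bounds, which is complementary to exact identification. Tikka et al. (2019) and Jamshidi et al. (2023) exploit context-specific independences assumed of the *environment*. The structure used here belongs to the *policy*, which the imitator controls, so it requires no additional assumption about the environment.

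**Causal identification.** Complete algorithms for atomic interventions are due to Tian (2002), Shpitser & Pearl (2006) and Huang & Valtorta (2006). The completeness results for policies cited in Sec. 1 choose a policy that exposes non-identifiability. Shpitser & Sarkar (2017) point out that completeness may fail for restricted policy classes, using a policy that ignores its input. Thm. 1 settles the question for the expected value of a terminal reward under every fixed policy, and hence for every restricted class.

**Techniques.** Lem. 1 recasts Tian's algorithm, and Eq. (8) is the observation behind Lem. 1 of Ruan et al. (2023). The averaging operators are those of the Hoeffding (1948) decomposition. The $m(\mathbf D)$ are Möbius counting numbers, as in Yedidia et al. (2005). The coordinates in Lem. 4 are modeled on the parameterization of Evans & Richardson (2019). Perturbing around the uniform distribution, and the product structure in Lem. 3, follow Evans (2018); Lem. 5 is a version of his full-dimension theorem that covers all c-factors. The linear program uses the sequence form (von Stengel, 1996), and the degree-two example in Sec. 2.1 is familiar from Nisan & Szegedy (1994).

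**Contributions.** The new results are the policy-level criterion with its identification formula, the resulting convex game, the separation from all identifiable scopes, and the complexity classification.
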